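# THE BIPF ALGORITHM WITH AN IMPROPER TARGET: CONVERGENCE, RECURRENCE AND THE FAILURE OF LIMIT CYCLES

Claude

*Autonomous unpublished manuscript*

The BIPF algorithm samples contingency tables from a hierarchical log-linear model by redrawing one marginal table at a time. We study it for an arbitrary model, with positive, pairwise consistent expected marginals and a positive initial table. The whole sequence of updates converges in law if and only if the marginals lie in the closed marginal cone. In the relative interior of a face of codimension $c$ the algorithm is recurrent if and only if $c\le2$. Outside the cone its smallest entry vanishes exponentially fast. A limit cycle in law exists just beyond the relative interior of a facet, and it always exists for binary cycle models. In general it does not. We construct a three-way table and an open set of marginals for which, from almost every initial table, the laws at the ends of the sweeps do not converge even in Cesàro mean.

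*Keywords:* log-linear models, marginal problem, improper Gibbs Sampler, recurrence, limit cycles

*AMS Subject Classification:* 60J05, 65C40, 62H17

## 1. INTRODUCTION

Bayesian Iterated Proportional Fitting (BIPF) is a randomized form of the IPF algorithm, used by Gelman et al. [11] and Schafer [20] to simulate conjugate laws on log-linear models. To define it, let $I$ be the set of cells of a finite contingency table and fix a hierarchical model with $K$ generators. The cells with given values of the variables of the $k$th generator form a *fibre*. These fibres make up a partition $\mathcal L_k$ of $I$. We read $k$ modulo $K$ and write $\mathcal L$ for the disjoint union of the $K$ partitions. The *marginals* of a table $m$ are the sums $m(\ell)=\sum_{x\in\ell}m(x)$, $\ell\in\mathcal L$.

Given positive numbers $n(\ell)$, the algorithm is the recursion

$$M_t(x)=M_{t-1}(x)\frac{G_t(\ell)}{M_{t-1}(\ell)},\qquad x\in\ell\in\mathcal L_t,\quad t\ge1,\tag{1}$$

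where the $G_t(\ell)\sim\mathrm{Gamma}(n(\ell),1)$ are independent. A *sweep* consists of $K$ updates. If $U\subset\mathbb R^I$ is the span of the indicators of the fibres, the process stays in the log-affine model $\mathcal M(M_0)=\{M_0e^u:u\in U\}$.

Unless otherwise stated, $M_0$ is positive and $n$ is *pairwise consistent*: any two of the $K$ prescribed tables have the same marginal on their common variables. Then $n$ is the family of marginals of some real table $w$. Indeed each prescribed table fixes some orthogonal interaction components of $w$, and consistency says that these requirements agree.

The marginals of non-negative tables form a closed polyhedral cone $\mathcal C$. For $n\in\mathcal C$, the *facial set* $F=F(n)$ is the largest support of a non-negative table with marginals $n$. Put

$$U_F=\{u\in U:u=0\text{ on }F\},\qquad c(n)=\dim U_F .$$

Thus $c(n)$ is the codimension of the smallest face of $\mathcal C$ containing $n$. Some $u\in U_F$ is strictly negative outside $F$ (see Fienberg and Rinaldo [9]).

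When $c(n)=0$ the algorithm is an ergodic Gibbs Sampler (Schafer [20], Piccioni [18]). In all other cases its target is improper (Asci and Piccioni [3]). The work closest to ours is Asci and Piccioni [4], which treats the $2\times2\times2$ table with three equal pair marginals. There the algorithm has a *limit cycle in law*: each sequence $\{M_{Kj+k}\}_j$ converges in law in $\mathbb R^I$. The limits involve the beta-hypergeometric laws of [2], further studied in [15]. That paper leaves open whether the boundary is approached with probability one. For the deterministic IPF, convergence on the closed cone is due to Csiszár [7], and limit cycles are known for two incompatible marginals [6, 12].

We prove the following. The first three statements hold for every hierarchical model.

(a) $M_t$ converges in law if and only if $n\in\mathcal C$. The limit is the conjugate law on the facial set.

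(b) The algorithm is recurrent if and only if $n\in\mathcal C$ and $c(n)\le2$. For $n\notin\mathcal C$ its smallest entry vanishes exponentially fast. This answers the question in [4].

(c) There is a limit cycle in law for all $n$ near a positive point of $\mathcal C$ with $c=1$.

(d) For binary cycle models, the setting of the chained Bell inequalities, there is a limit cycle for every $n$. Under a symmetry condition we compute it.

(e) For the model with no three-factor interaction on a suitable large table, there is an open set of $n$ with no limit cycle, from almost every initial table.

Section 2 establishes an entropy inequality, in the spirit of the free energy method of Holley [14]. Section 3 proves (a) and (b), using for recurrence a sector condition argument of the kind found in [10]. Section 4 proves (c) and (d), and Section 5 proves (e). The oscillation behind (e) is of the type found by May and Leonard [16] in population models and by Rybko and Stolyar [19] in queueing networks. Encoding other structures in three-way tables is an idea of De Loera and Onn [8], although our encoding is different. Section 6 discusses simulations, and two proofs are deferred to the Appendices.

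## 2. AN ENTROPY INEQUALITY

In this section $M_0$ may be any element of the set $\Omega$ of non-negative tables with positive marginals. Updates preserve the support of a table and are Feller kernels on $\Omega$. The letter $C$ denotes constants which may change from line to line.

Let $\theta_t(\ell)$ be the sum of the logarithms of the factors applied to the fibre $\ell$ up to time $t$. Then $M_t=m_{\theta_t}$, where

$$m_\theta(x)=M_0(x)\exp\sum_{\ell\ni x}\theta(\ell).$$

Define $\Lambda_t=\sum_\ell n(\ell)\theta_t(\ell)$. If $w$ has marginals $n$ and vanishes where $M_0$ does, then

$$\Lambda_t=\sum_xw(x)\log\frac{M_t(x)}{M_0(x)}.\tag{2}$$

The variables $\zeta_t=1+\sum_{\ell\in\mathcal L_t}|\log G_t(\ell)|$ have an exponential moment, so $\zeta_t=O(\log t)$ a.s.

**Lemma 2.1.** For any partitions of a finite set and any positive $n$, consistent or not, and for $t\ge K$, $\ell\in\mathcal L$,

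$$|\log M_t(\ell)|+|\theta_{t+1}-\theta_t|\le C(\zeta_{t-K+1}+\dots+\zeta_{t+1}),$$

where $C$ depends only on the partitions. In particular the laws of $M_t$, $t\ge K$, are tight in $\Omega$, uniformly in $M_0$ and locally uniformly in $n$.

*Proof.* For $s\ge1$ the total mass $M_s(I)$ is at most $|I|e^{\zeta_s}$. Hence update $s+1$ multiplies every entry by at least $e^{-\zeta_s-\zeta_{s+1}}/|I|$. Since $M_s(\ell)=G_s(\ell)$ for some $s\in(t-K,t]$, the bound on $\log M_t(\ell)$ follows. The other bound follows from (1). □

The map $(\log G_1,\dots,\log G_K)\mapsto\theta_K$ is a triangular bijection of $\mathbb R^{\mathcal L}$ with unit Jacobian. Its Lipschitz constant is bounded independently of $M_0$, because the logarithm of a positive sum of exponentials is 1-Lipschitz in the exponents.

In logarithmic coordinates, the chain $\{M_{Kj}\}$ on $\mathcal M(M_0)$ therefore has a transition density which is bounded below on compact sets. By the standard theory [17, Chapters 8–10 and 13], it is either Harris recurrent or transient. In the second case the expected number of visits to any compact set is bounded. It has at most one invariant probability, and if there is one, the chain converges to it in total variation from every point.

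Let $\mu_t$ be the law of $\theta_t$, and let $D_t$ be the relative entropy of $\mu_{t-1}$ with respect to $\mu_t$.

**Proposition 2.2.** There is $C$, independent of $M_0\in\Omega$, such that for $t>K$

$$\sum_{s=K+1}^tD_s\le \mathrm E(\Lambda_t-\Lambda_K)+C\log t .$$

*Proof.* Let $h_s$ be the differential entropy of $\theta_s$, $s\ge K$. Because of the unit Jacobian, $h_K$ is a finite constant independent of $M_0$. Conditioning on $\theta_{s-K}$ gives $h_s\ge h_K$. By the Lipschitz property and Lemma 2.1, $\mathrm E|\theta_s-\bar\theta|\le Cs$ for a non-random $\bar\theta$. Hence $h_s\le C+C\log s$.

Update $s$ leaves the coordinates outside $\mathcal L_s$ unchanged. Let $g$ be their density. The density of $\mu_s$ is then $gq$, where

$$q(\theta)=\prod_{\ell\in\mathcal L_s}\frac{m_\theta(\ell)^{n(\ell)}e^{-m_\theta(\ell)}}{\Gamma(n(\ell))}.\tag{3}$$

By Lemma 2.1, $\log q$ is integrable under both $\mu_{s-1}$ and $\mu_s$. We have

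$$D_s=-h_{s-1}-\mathrm E\log g-\mathrm E\log q(\theta_{s-1}),\qquad h_s=-\mathrm E\log g-\mathrm E\log q(\theta_s).$$

Consistency gives $\mathrm EM_s(I)=\mathrm EM_{s-1}(I)$. Therefore $D_s=h_s-h_{s-1}+\mathrm E(\Lambda_s-\Lambda_{s-1})$, and it remains to sum over $s$. □

We say that $H\subset I$ *carries* $n$ if some non-negative table vanishing outside $H$ has marginals $n$.

**Corollary 2.3.** There is a positive multiple $\Delta$ of $K$ such that $\mathrm E(\Lambda_{K+\Delta}-\Lambda_K)\ge1$ for all $M_0\in\Omega$ whose support does not carry $n$.

*Proof.* The entries of $M_s$, $s\geq 1$, have uniformly bounded second moments, and relative entropy dominates the squared Hellinger distance. By the Cauchy–Schwarz inequality, $|\mathrm EM_s-\mathrm EM_{s-1}|\le C\sqrt{D_s}$. Now $\mathrm EM_s$ has the required marginals on $\mathcal L_s$. Thus all the marginals of $\mathrm EM_t$ are within $C\sum_{s=t+1}^{t+K}\sqrt{D_s}$ of $n$.

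These marginals lie in one of finitely many closed cones not containing $n$. So $\sum_{s=t+1}^{t+K}D_s$ is bounded below by a positive constant, and Proposition 2.2 concludes the proof. □

The next lemma allows us to discard entries which become small.

**Lemma 2.4.** Let $M_0$ be positive, let $S\subset I$ meet every fibre, and put

$$\varepsilon(\theta)=\sum_\ell\frac{m_\theta(\ell\setminus S)}{m_\theta(\ell\cap S)}.$$

The processes $\theta$ and $\theta'$ of the algorithms started from $M_0$ and $M_01_S$ can be coupled so that, for all $\eta>0$,

$$\mathrm P(\theta_t\ne\theta'_t\text{ for some }t)\le C\eta+\mathrm P\Big(\sum_{t\ge0}\varepsilon(\theta_t)>\eta\Big).$$

The same holds with $\theta'$ on the right, and $C$ does not depend on $M_0$.

*Proof.* If $\theta_t=\theta'_t$, the laws of the next values differ by a translation of size at most $\varepsilon(\theta_t)$. The density of $\log G$ has an integrable derivative, so a maximal coupling fails at this step with probability at most $C\varepsilon(\theta_t)$. Sum these bounds as long as $\sum_{s\le t}\varepsilon(\theta_s)\le\eta$. □

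## 3. CONVERGENCE AND RECURRENCE

For $n\in\mathcal C$, fix $w\ge0$ with marginals $n$ and support $F$. Consider the density

$$\prod_{x\in F}m(x)^{w(x)}\,e^{-m(I)}\tag{4}$$

with respect to Lebesgue measure in logarithmic coordinates. On $\mathcal M(M_0)$ it defines the target $\pi$. On $\mathcal M(M_01_F)$ it is integrable, since $w>0$ on $F$, and we denote the normalized law by $\pi_F$. In both cases (3) is a conditional density of (4), so each update preserves $\pi$ and $\pi_F$.

**Lemma 3.1.** Let $m$ lie in the closure of $\mathcal M(M_0)$ or of $\mathcal M(M_01_F)$. If the support of $m$ carries $n$, then $m>0$ on $F$.

*Proof.* Let $w'\ge0$ have marginals $n$ and vanish where $m$ does. Its support lies in $F$, and $w-w'\perp U$. Hence $\prod_F(m/M_0)^{w}=\prod_F(m/M_0)^{w'}$ on both models and on their closures, with $0^0=1$. The right-hand side is positive. □

**Theorem 3.2.** The sequence $\{M_t\}$ converges in law if and only if $n\in\mathcal C$. In that case its limit is $\pi_F$.

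*Proof.* If $M_t$ converges in law, then $\mathrm EM_t$ converges by uniform integrability, and the limit has marginals $n$.

Conversely, let $n\in\mathcal C$. By (2), $\mathrm E\Lambda_t$ is bounded above. Put $\delta_t=\|\mu_t-\mu_{t-1}\|$ and $\delta'_t=\|\mu_{t+K}-\mu_t\|$, in total variation. Proposition 2.2 and Pinsker's inequality give

$$\sum_{K<s\le t}\delta_s^2\le C\log t.\tag{5}$$

The sequence $\delta'_t$ is non-increasing, and $\delta_t'\le\delta_{t+1}+\dots+\delta_{t+K}$. Thus $\delta'_t\le C\sqrt{\log t/t}$. Since $|\delta_{t+K}-\delta_t|\le\delta'_t+\delta'_{t-1}$, we get $\delta_{t+Kj}\ge\delta_t-o(1)$ uniformly in $j\le t^{1/3}$. Together with (5), this forces $\delta_t\to0$.

It follows that any limit point $\nu$ of the laws of $M_t$, which is a law on $\Omega$, is invariant under each update. Suppose that the support equals $H$ with positive $\nu$-probability. Conditioned on this event, $\nu$ is still invariant under each update, so its mean has marginals $n$ and support $H$. Hence $H\subset F$, and Lemma 3.1 gives $H=F$. So $\nu$ is an invariant law on $\mathcal M(M_01_F)$, and by uniqueness $\nu=\pi_F$. □

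**Theorem 3.3.** Let $n\in\mathcal C$. The chain $\{M_{Kj}\}$ is positive recurrent if $c(n)=0$, null recurrent if $c(n)\in\{1,2\}$, and transient if $c(n)\ge3$.

*Proof.* By Theorem 3.2, positive recurrence is equivalent to $F=I$, that is to $c=0$. It remains to decide recurrence.

Identify $M_0e^y$ with $y\in U$, and let $U_k$ be spanned by the indicators of the fibres in $\mathcal L_k$. The $k$th update acts on $L^2(\pi)$ as the orthogonal projection $P_k$ onto the $U_k$-invariant functions. Put

$$P=P_1\cdots P_K,\qquad Q(f)=\langle f,f-Pf\rangle,\qquad \mathcal E(f)=\sum_k\|f-P_kf\|^2 .$$

Set $f_K=f$ and $f_{k-1}=P_kf_k$. Then

$$\sum_k\|f_k-f_{k-1}\|^2=\|f\|^2-\|Pf\|^2\le2Q(f).$$

Moreover $\|f-P_kf\|\le\|f-f_{k-1}\|$, and $f_k-f_{k-1}$ is orthogonal to the range of $P_k$. Consequently

$$\mathcal E(f)\le2K^2Q(f),\qquad \langle\phi,f-Pf\rangle\le\sqrt{2\mathcal E(\phi)Q(f)}.\tag{6}$$

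Let $B$ be the closed unit ball of $U$. For $1/2\le s<1$ take $f=\sum_{j\geq0}s^jP^j1_B$, and put

$$g(s)=\langle f,1_B\rangle=(1-s)\|f\|^2+sQ(f).$$

The chain is recurrent if and only if $g$ is unbounded.

*The case $c\le2$.* If $\phi\in L^2(\pi)$ equals 1 on $B$, then by (6)

$$\pi(B)=\langle\phi,f-sPf\rangle\le\big(\sqrt{1-s}\,\|\phi\|+2\sqrt{\mathcal E(\phi)}\big)\sqrt{g(s)}.$$

So it suffices to make $\mathcal E(\phi)$ arbitrarily small. The density of $\pi$ is bounded by a function which is constant along $U_F$ and integrable on a complement. Thus $\pi(|y|\le r)\le C(1+r)^c$.

Let $\bar y\in y+U_k$ correspond to the table whose marginals on $\mathcal L_k$ equal 1. Then $\pi$ is the product of a measure $\bar\pi(d\bar y)$ and a log-Gamma law for $y-\bar y$, and $\bar\pi$ obeys the same growth bound. Write $\xi=|y-\bar y|$ and choose

$$\phi(y)=\min\{1,(2-\log(1+|y|)/\log R)^+\}.$$

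As $R\to\infty$,

$$\|\phi-P_k\phi\|^2\le\int\mathrm E(\phi(y)-\phi(\bar y))^2\,\bar\pi(d\bar y)\le \mathrm E\int_{|\bar y|\le R^2+\xi}\frac{\xi^2(1+\xi)^2\,\bar\pi(d\bar y)}{(1+|\bar y|)^2\log^2R}=O\Big(\frac1{\log R}\Big).$$

*The case $c\ge3$.* The cone $W=\{u\in U_F:u\le0\}$ has non-empty interior in $U_F$. The density of $\pi$ is bounded below within any fixed distance of $W$. Take a smooth, compactly supported $\rho\ge0$ on $U$, positive on $B$, and put $\tilde f(y)=\int f(y+z)\rho(z)\,dz$. For $e\in U_k$ the function $P_kf$ is constant along $e$, so

$$\partial_e\tilde f(y)=-\int(f-P_kf)(y+z)\,\partial_e\rho(z)\,dz .$$

The spaces $U_k$ span $U$. Hence, with $c$-dimensional Lebesgue measure on $W$,

$$\sup_W|\nabla\tilde f|^2+\int_W|\nabla\tilde f|^2\le C\mathcal E(f),\qquad\int_W\tilde f^2<\infty .$$

For almost every unit vector $\omega\in W$ we therefore have $\tilde f(0)\le\int_0^\infty|\nabla\tilde f(r\omega)|\,dr$. Average over $\omega$. Use the supremum for $r\le1$, and for $r>1$ the Cauchy–Schwarz inequality with $\int_1^\infty r^{1-c}dr<\infty$. By (6) this yields

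$$g(s)\le C\tilde f(0)\le C\sqrt{\mathcal E(f)}\le C\sqrt{g(s)},$$

so $g$ is bounded. □

**Theorem 3.4.** If $n\notin\mathcal C$, then almost surely

$$\liminf_t\Lambda_t/t>0,\qquad\limsup_t\,t^{-1}\log\min_xM_t(x)<0 .$$

*Proof.* Let $Y_j=\Lambda_{K+(j+1)\Delta}-\Lambda_{K+j\Delta}$. By Corollary 2.3, its conditional mean given the first $j\Delta$ updates is at least 1. It is determined by the first $(j+2)\Delta$ updates and has bounded second moment. The strong law for martingales, applied to even and odd $j$ separately, and Lemma 2.1 give $\liminf\Lambda_t/t\ge1/\Delta$. The second claim follows from (2), since $\log\max_xM_t(x)=O(\log t)$. □

**Corollary 3.5.** The smallest cell probability $\min_xM_t(x)/M_t(I)$ tends to 0 almost surely if and only if either $n\notin\mathcal C$ or $c(n)\ge3$.

*Proof.* Recurrence excludes this convergence. Conversely, suppose the ratio is at least $\eta$. Since (1) does not depend on the scale of $M_{t-1}$, the next sweep ends in a fixed compact subset of $\mathcal M(M_0)$ with probability bounded below. For a transient chain this situation can occur only finitely often. □

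## 4. EXISTENCE OF LIMIT CYCLES

**Proposition 4.1.** Let $n\notin\mathcal C$ and let $F\subset I$ meet every fibre. Suppose that

(i) for each $x\notin F$, some table with marginals $n$ has its only negative entry at $x$;

(ii) the chain of sweeps on $\mathcal M(M_01_F)$ has an invariant probability $\nu$.

Then the entries of $M_t$ outside $F$ vanish exponentially fast a.s., and $M_{Kj}$ converges in law to $\nu$. In particular there is a limit cycle in law.

*Proof.* Insert the table in (i) into (2) and apply Theorem 3.4. This gives the exponential decay of $M_t(x)$. By Lemma 2.1 it follows that $\sum_t\varepsilon(\theta_t)<\infty$ a.s., with $S=F$.

Apply Lemma 2.4 at time $Kr$. With probability tending to 1 as $r\to\infty$, the process $M_t1_F$, $t\ge Kr$, coincides with the algorithm started from $M_{Kr}1_F$. The sweeps of the latter converge in law to $\nu$. Convergence at the intermediate updates follows from the Feller property. □

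**Theorem 4.2.** Let $n^\circ\in\mathcal C$ be positive, with $c(n^\circ)=1$ and facial set $F$. There is a neighbourhood of $n^\circ$ in which every consistent $n\notin\mathcal C$ has a limit cycle in law from every positive $M_0$. The $K$ limit laws are concentrated on $\mathcal M(M_01_F)$, depend on $M_0$ only through this set, and are not all equal.

*Proof.* Let $w^\circ\ge0$ have marginals $n^\circ$ and support $F$. For $x\notin F$, no non-zero $u\in U$ vanishes on $F\cup\{x\}$. So the marginal map sends $\mathbb R^{F\cup\{x\}}$ onto the space of consistent families. Every $n$ near $n^\circ$ has a preimage near $w^\circ$. This preimage is positive on $F$, and it is negative at $x$ if $n\notin\mathcal C$. This proves (i).

For (ii), take $\Delta$ from Corollary 2.3 for $n^\circ$. For the algorithm with parameter $n$ started at $m\in\Omega$, put

$$\Phi(m,n)=\mathrm E\sum_\ell n^\circ(\ell)\big(\theta_{K+\Delta}(\ell)-\theta_K(\ell)\big).$$

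By Lemma 2.1, $\Phi$ is bounded and jointly continuous for $n$ near $n^\circ$. Let $Z$ be the closed subset of $\Omega$ of tables whose support does not carry $n^\circ$. Then $\Phi(\cdot,n^\circ)\ge1$ on $Z$.

Suppose (ii) fails for some $n$ and $M_0$, and run the algorithm from $M_01_F$. Let $\nu_n$ be a limit point of the Cesàro means of the laws of $M_{j\Delta}$. Its restriction to $\mathcal M(M_01_F)$ is invariant under $\Delta$ updates, so this restriction must vanish. By Lemma 3.1, $\nu_n(Z)=1$. On the other hand,

$$\sum_{j<J}\mathrm E\,\Phi(M_{j\Delta},n)=\mathrm E\sum_{x\in F}w^\circ(x)\log\frac{M_{K+J\Delta}(x)}{M_K(x)}$$

is bounded above in $J$. Hence $\int\Phi(\cdot,n)\,d\nu_n\le0$.

If this happened along a sequence $n\to n^\circ$, tightness would give a law $\nu$ on $Z$ with $\int\Phi(\cdot,n^\circ)\,d\nu\le0$, which is impossible. So Proposition 4.1 applies. The limits are not all equal by Theorem 3.2. □

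For cycles no restriction on $n$ is needed. Consider $K\ge3$ binary variables, with generators $\{t,t+1\}$ updated in cyclic order. Given a set $O$ consisting of an odd number of edges, call an edge *frustrated* if it is in $O$ and its two variables agree, or it is not in $O$ and they differ. Let $f_O(n)$ be the sum of the $2K$ frustrated entries of $n$, and let $|n|$ be the common total mass. A non-negative consistent $n$ belongs to $\mathcal C$ if and only if $f_O(n)\ge|n|$ for every such $O$ (Araújo et al. [1]).

Suppose that one of these inequalities fails. After relabelling levels, $O$ consists of the edge $\{K,1\}$. Extend each cell by the rule $x_{t+K}=1-x_t$. The set $F$ of cells with exactly one frustrated edge consists of the $2K$ cells $x^t$ defined by $x_{t+1}=\dots=x_{t+K}=1$.

Put $r=K-1$. Two fibres of update $t$ meet $F$ in $\{x^t\}$ and in $\{x^{t-r},\dots,x^{t-1}\}$. Call their parameters $a_t$ and $b_t$. The other two fibres are obtained by replacing $t$ with $t+K$. Consistency reads $b_{t+1}-b_t=a_t-a_{t-r}$. So

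$$\kappa=b_t-(a_{t-r}+\dots+a_{t-1})$$

does not depend on $t$, and $2\kappa=|n|-f_O(n)>0$ is the size of the violation.

**Theorem 4.3.** For a binary cycle model and any positive consistent $n\notin\mathcal C$ there is a limit cycle in law, concentrated on tables with support $F$ and independent of the positive initial table.

Suppose moreover that $b_t=b_{t+K}$ for all $t$. In the limit law after update $t$, the entries at $x^{t-r},\dots,x^t$ are $(GX,G')$. Here $G\sim\mathrm{Gamma}(b_t,1)$, $G'\sim\mathrm{Gamma}(a_t,1)$ and $X$ are independent, and the density of $X$ with respect to $\mathrm{Dirichlet}(a_{t-r},\dots,a_{t-1})$ is proportional to

$$z\mapsto\mathrm E\Big(\sum_{1\le i\le j\le r}z_iY_j\Big)^{\kappa},\qquad Y\sim\mathrm{Dirichlet}(a_{t-2r},\dots,a_{t-r-1}).\tag{7}$$

The other $K$ entries on $F$ are independent of these and have the same description with $t+K$ in place of $t$.

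*Proof.* Distinct odd sets differ in at least two edges, so $f_O+f_{O'}$ is at least twice the total mass. A cell $x\notin F$ has at least three frustrated edges. By adding a suitable positive mass at $x$ to $n$ we can thus turn the violated inequality into an equality, and then all the other inequalities hold. This gives (i) of Proposition 4.1.

Each cell of $F$ is the only cell of $F$ in some fibre. Hence $\mathcal M(M_01_F)$ consists of all tables with support $F$, and each entry is redrawn once per sweep. By Lemma 2.1 the laws of the reduced chain are tight in this set, which gives (ii).

The normalized vector $X$ is next replaced by the normalization $X'$ of $(GX_2,\dots,GX_r,G')$. The two halves of $F$ use independent Gamma variables. It therefore suffices to check that this step takes (7) at $t$ to (7) at $t+1$. Shift indices so that $t=r+1$.

The vector $Z=(GX,G')/(G+G')$ has a density with respect to $\mathrm{Dirichlet}(a_1,\dots,a_{r+1})$, proportional to $\mathrm E_Y(\sum_{i\le j\le r}Z_iY_j)^\kappa$. Write $Z=(V,(1-V)X')$. Under this Dirichlet law, $X'\sim\mathrm{Dirichlet}(a_2,\dots,a_{r+1})$ is independent of $V\sim\mathrm{Beta}(a_1,a_2+\dots+a_{r+1})$. Furthermore

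$$\sum_{i\le j\le r}Z_iY_j=\sum_{i\le j\le r}X'_i\tilde Y_j,\qquad\tilde Y=\big((1-V)Y_2,\dots,(1-V)Y_r,V\big).$$

The condition $b_1=b_{1+K}$ says that the parameters of $Y$ sum to $a_2+\dots+a_{r+1}$. Thus $((1-V)Y_1,\tilde Y)\sim\mathrm{Dirichlet}(a_{1-r},\dots,a_1)$. So $\tilde Y$ is a $\mathrm{Dirichlet}(a_{2-r},\dots,a_1)$ vector times an independent scalar. Integrating out the scalar gives (7) at $t+1$. □

For $K=3$, Euler's integral and transformation for ${}_2F_1$ turn (7) into the laws found in [4]. The form of (7) resembles the two-layer stationary measures of [5].

## 5. A THREE-WAY TABLE WITHOUT A LIMIT CYCLE

Let $V_0,V_1,V_2$ be the disjoint level sets of three variables, and take all three pairs as generators. We view a fibre as a directed *edge* of *type* $p$, from $V_p$ to $V_{p+1}$ (indices modulo 3), and a cell as a directed triangle. A sweep updates the types $0,1,2$ in turn. Pairwise consistency means that $n$ is a *circulation*: at each vertex, the sums over incoming and outgoing edges agree.

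We first build a set of cells, the *circuit*, on which the algorithm oscillates. Take five vertex-disjoint triangles $x_i$, $i\in\mathbb Z_5$, called *counters*. Let $\ell_{i,p}$ be the edge of type $p$ of $x_i$.

For each $i$ and each $p=1,2$ add a *wire* of length $r=4p$. This is a sequence of vertices $u_s\in V_s$, $0\le s\le r+1$, such that

$$u_0u_1=\ell_{i,0},\qquad u_ru_{r+1}=\ell_{i+1,p},$$

and $u_2,\dots,u_{r-1}$ are new. Its cells are the triangles $u_su_{s+1}u_{s+2}$, $0\le s<r$.

The circuit consists of the counters and the wire cells. Its edges form no other triangle. Indeed, every edge outside the counters has a new endpoint, and two vertices of a wire are adjacent only if their indices differ by at most 2.

For a large $\lambda$, the *nominal values* of $n$ are

$$\lambda\ \text{ on }\ell_{i,p},\qquad\lambda^2\ \text{ on }u_su_{s+1}\ (0<s<r),\qquad1\ \text{ on }u_{s+2}u_s .$$

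With these values, a counter of small mass grows by a factor of order $\lambda$ per sweep while its predecessor is small. It shrinks by such a factor while its predecessor is large.

**Proposition 5.1.** There is $\lambda>1$ with the following property. Let $n$ be within a factor 2 of its nominal values. Run (1) on the circuit alone, from mass $e^{-T}$ at $x_0,x_2$ and mass 1 elsewhere. There is a continuous function $h$ of the mass of $x_1$, with values in $[0,1]$, such that for all large integers $T$

$$\mathrm Eh(M_{3j})\ge0.8\quad(j\in J_k),\qquad\mathrm Eh(M_{3j})\le0.2\quad(j\in J'_k).$$

Here $J_k,J_k'$ are intervals of integers, depending on $T$, which tend to infinity with $k$. Their lengths are at least a fixed fraction of their right endpoints.

*Proof.* See Appendix A. □

We must now fill the remaining edges, restore consistency, and make all unwanted cells disappear. Given weights $v$ on the edges, write $v(x)$ for their sum over the edges of the cell $x$. The function $x\mapsto v(x)$ belongs to $U$.

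**Proposition 5.2.** Let $L>0$. After enlarging the sets $V_p$, there exist a set of cells called *helpers*, weights $v$, and a non-empty open set $\mathcal N$ of positive circulations, such that:

(i) No helper contains an edge of the circuit, every other edge lies in a helper, and each helper has a *private* edge, lying in no other helper.

(ii) $v=0$ on the edges of the circuit, $v(x)=0$ for helpers, and $v(x)\le-L$ for all cells which are neither helpers nor in the circuit.

(iii) Each $n\in\mathcal N$ is within a factor 2 of the nominal values on the circuit. The algorithm run on the helpers alone, from unit masses, satisfies $\limsup_j|\theta_{3j}(\ell)/j-v(\ell)|\le1$ a.s. on all their edges.

*Proof.* See Appendix B. □

**Theorem 5.3.** There are finite sets $V_0,V_1,V_2$ and a non-empty open subset $\mathcal N$ of the positive, pairwise consistent two-way marginals with the following property. For every $n\in\mathcal N$, every log-affine model $\mathcal M$ of positive tables, and Lebesgue almost every $M_0\in\mathcal M$, the laws of $M_{3j}$ do not converge weakly, and neither do their Cesàro means.

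*Proof.* Step 1. Run the circuit as in Proposition 5.1. Every edge contains a wire cell of initial mass 1, and all initial masses are at most 1. So the argument of Lemma 2.1 also covers the first sweep, and

$$|\theta_t(\ell)|\le C\sum_{s\le t}\zeta_s\tag{8}$$

uniformly in $T$, where $\zeta_s$ involves only edges of the circuit. At $t=3j$ the right-hand side is eventually at most $C_1j$, for a constant $C_1\ge1$ depending only on $\lambda$. Apply Proposition 5.2 with $L=3C_1+2$, and fix $n\in\mathcal N$.

Step 2. Let $S$ consist of the circuit and the helpers. The edge $\ell_{i,0}$ contains only one counter, and each other cell of $S$ is the only cell of $S$ on one of its edges. Hence $U$ restricts onto $\mathbb R^S$. So $\mathcal M$ contains a table with mass $e^{-T}$ at $x_0,x_2$ and mass 1 on the rest of $S$. Multiplying it by a large power of $e^{v(x)}$, we obtain such a table $M_0$ whose entries outside $S$ are at most $e^{-T}$.

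In the algorithm started from $M_01_S$, the circuit and the helpers evolve separately. By (8) and Proposition 5.2, its process $\theta'$ satisfies

$$\sum_{\ell\ni x}\theta'_t(\ell)\le W-t/3,\qquad x\notin S,\ t\ge0,$$

where $W$ is finite a.s. and its law does not depend on $T$. Lemma 2.1, extended to the first sweep as above, then gives $\sum_t\varepsilon(\theta'_t)\le e^{-T}W'$, with $W'$ of the same kind.

Fix $T$ so large that Proposition 5.1 holds and the coupling of Lemma 2.4 fails with probability at most $0.1$. For the algorithm started from $m_\theta$, let $g_k(\theta)$ be the average of $\mathrm Eh(M_{3j})$ over $J_k$ minus its average over $J'_k$. We have shown that $g_k(0)\ge0.4$.

Step 3. By (3), the transition density of a sweep is

$$p(\theta,\vartheta)=\prod_\ell\frac{(\gamma_\ell e^{\vartheta(\ell)})^{n(\ell)}}{\Gamma(n(\ell))}\exp(-\gamma_\ell e^{\vartheta(\ell)}).$$

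Here $\gamma_\ell$ is a positive combination of exponentials of sums of two coordinates. These coordinates are taken from $\vartheta$ for the types already updated, and from $\theta$ otherwise.

Let $\theta$ be complex with all $|\mathrm{Im}\,\theta(\ell)|<\pi/6$, and let $\gamma^0_\ell$ be the value of $\gamma_\ell$ at $\mathrm{Re}\,\theta$. Then $|\gamma_\ell|\le\gamma_\ell^0$ and $\mathrm{Re}\,\gamma_\ell\ge\gamma^0_\ell/2$. Integrating over the types in reverse order gives $\int|p|\,d\vartheta\le2^{\sum n(\ell)}$.

Each $g_k$ is the integral against $p$ of a function bounded by 1. So the $g_k$ extend to uniformly bounded holomorphic functions on this tube. By Montel's theorem a subsequence converges to a holomorphic $g$, and $g(0)\ge0.4$. The real zeros of $g$ form a null set.

If the Cesàro means of the laws converge from $m_\theta$, the averages over $J_k$ and over $J'_k$ have the same limit, so $g(\theta)=0$. Since $\theta\mapsto\log(m_\theta/M_0)$ is linear and onto $U$, the theorem follows. □

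## 6. PRACTICAL IMPLICATIONS

In [4] the three marginals equal $\begin{pmatrix}a_1&b\\b&a_2\end{pmatrix}$. If $a_1+a_2<b$, the entries at $(0,0,0)$ and $(1,1,1)$ vanish almost surely, at an exponential rate. If $a_1+a_2=b$, then $c=1$, and they vanish in probability but not almost surely. Three disjoint triples of variables with these critical marginals give $c=3$. The algorithm is then transient, although it converges in law.

Positive marginals computed from an observed table always lie in $\mathcal C$. By Theorem 3.2 the cell entries then settle to an equilibrium even when the target is improper. This is a systematic instance of the difficulty described by Hobert and Casella [13]. The output is still meaningful, because $\pi_F$ is the Bayesian counterpart of the extended maximum likelihood estimate.

Whether $n\in\mathcal C$ can be read from a single trajectory. Almost surely, $\Lambda_t$ is bounded above by $O(\log t)$ if $n\in\mathcal C$, and grows linearly otherwise. In the second case $u=\log(M_t/M_0)-\max\log(M_t/M_0)$ eventually satisfies $u\le0$ and $\sum_xw(x)u(x)>0$. The algorithm thus produces a Bell inequality violated by $n$.

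Theorem 5.3 shows that outside $\mathcal C$ no burn-in or time averaging can be relied on in general. The table in that theorem is large, and we have not tried to minimize it. We do not know whether a limit cycle always exists close to faces of codimension at least two.

## A. PROOF OF PROPOSITION 5.1

Number the sweeps $T,T+1,\dots$, and extend the Gamma variables to all integer times. Let $1/R_i(j)$ be the mass of $x_i$ at the start of sweep $j$, and put $q_i=\log R_i$.

**The recursion.** Let $\sigma_p$ be the mass of the wire cells on $\ell_{i,p}$ just before its update in sweep $j$. Let $G_p$ be the Gamma variable drawn there. This update maps $R$ to $(1+\sigma_pR)/G_p$. Hence

$$R_i(j+1)=A_i(j)R_i(j)+B_i(j),\qquad A_i=\frac{\sigma_0\sigma_1\sigma_2}{G_0G_1G_2},\quad B_i=\frac1{G_2}+\frac{\sigma_2}{G_1G_2}+\frac{\sigma_1\sigma_2}{G_0G_1G_2}.\tag{9}$$

The wire cell $u_su_{s+1}u_{s+2}$ is reset to a Gamma variable $g_s$ at the edge $u_{s+2}u_s$. It then passes through $u_su_{s+1}$ and $u_{s+1}u_{s+2}$. So $\sigma_0$ is a sum of two such variables. Along a wire entering $x_i$, the factors applied at consecutive updates to the edges $u_su_{s+1}$ are

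$$f_0=\frac{G(u_0u_1)}{m+\sigma_0'},\qquad f_s=\frac{G(u_su_{s+1})}{g_s+g_{s-1}f_{s-1}}\quad(0<s<r),\qquad\text{and}\quad\sigma_p=g_{r-1}f_{r-1}.\tag{10}$$

Here $m=1/R_{i-1}(j-p)$, and $\sigma'_0$ is the value of $\sigma_0$ for $x_{i-1}$ in sweep $j-p$.

Thus, for $j\ge T+3$, the coefficients $A_i(j)$ and $B_i(j)$ depend only on the Gamma variables of sweeps $j-3,\dots,j$ and on two masses $m$ of $x_{i-1}$. Their logarithms are 1-Lipschitz in each $\log(m+\sigma'_0)$.

**Reference sequences.** Write $X\approx\lambda^k$ if $|\log(X\lambda^{-k})|$ has an exponential moment bounded uniformly in large $\lambda$ and in the admissible $n$. This relation respects products and quotients, and a sum has the larger of the two exponents.

Let $A^0_i,B^0_i$ be the coefficients computed with $m=0$. In (10) all $f_s\approx\lambda$, so $A_i^0\approx\lambda^{-1}$ and $B_i^0\approx\lambda^{-1}$. Define

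$$\hat R_i(j)=\sum_{k\ge1}B_i^0(j-k)A_i^0(j-k+1)\cdots A_i^0(j-1).$$

Coefficients four or more sweeps apart are independent. By Hölder's inequality, for a small fixed $\epsilon$ the $k$th term has $\epsilon$th moment at most $(C\lambda^{-\epsilon})^k$. Hence $\hat R_i\approx\lambda^{-1}$.

Let $A^1_i$ be the coefficient computed with $m=1/\hat R_{i-1}(j-p)$. Now $f_s\approx1$ for even $s$ and $f_s\approx\lambda^2$ for odd $s$. Since $r-1$ is odd, $A^1_i\approx\lambda$. Therefore

$$\alpha_i=-\mathrm E\log A^0_i=\log\lambda+O(1),\qquad\beta_i=\mathrm E\log A^1_i=\log\lambda+O(1).$$

Fix $\lambda$ so large that these numbers are positive and all ratios $\beta_i/\alpha_k$ lie in $[0.9,1.1]$.

Truncating the series after $k$ terms changes $\log\hat R_i$ by an amount exponentially small in $L^2$. So the stationary sequences $\log A_i^0$ and $\log A^1_i$ have summable covariances.

We claim that, with probability tending to 1 as $T\to\infty$, the following holds for all $j\ge T$ and all $i$. The logarithms of $\hat R_i$ and of the Gamma variables in sweeps $j-3,\dots,j$ are bounded by $\log^2j$ in absolute value, and

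$$\Big|\sum_{T\le s<j}(\log A_i^0(s)+\alpha_i)\Big|+\Big|\sum_{T\le s<j}(\log A_i^1(s)-\beta_i)\Big|\le j^{0.7}.\tag{11}$$

The first bounds follow from the exponential moments. For (11), apply Chebyshev's inequality along the cubes $j=k^3$. Between consecutive cubes the sums change by $O(j^{2/3}\log^2j)$.

From now on we work on this event. There $\log A_i(j)$ and $\log B_i(j)$ are $O(\log^2j)$, also in the first three sweeps. Put $\Sigma_i(s,j)=\sum_{s\le k<j}\log A_i(k)$. Solving (9) gives, for $T\le \tau<j$,

$$q_i(j)=\max\Big\{q_i(\tau)+\Sigma_i(\tau,j),\ \max_{\tau<s\le j}\Sigma_i(s,j)\Big\}+O(\log^2j).\tag{12}$$

**Lemma A.1.** Fix $C_0$, and let $T$ be large. Suppose that at a time $\tau\ge T$ we have $q_0=a$ and $q_2=b$ with $a,b\in[\tau/C_0,C_0\tau]$, and $q_1,q_3,q_4\le\tau^{3/4}$. Then there is a time $\tau'$ at which $q_0,q_1,q_3\le\tau^{3/4}$ and, up to errors $O(\tau^{7/8})$,

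$$\tau'=\tau+\frac a{\alpha_0},\qquad q_2(\tau')=b+\frac{\beta_2}{\alpha_0}a,\qquad q_4(\tau')=\frac{\beta_4}{\alpha_0}a.\tag{13}$$

On $[\tau+\tau^{7/8},\tau')$ we have $q_0>\tau^{3/4}$ and $R_1\le2\hat R_1$. The same holds after any rotation of the indices.

*Proof.* Let $\tau'$ be the first $j\geq\tau$ at which either $\min(q_0,q_2)\le\tau^{3/4}$ or $j\ge\tau+2a/\alpha_0$. All times below lie in $[\tau,\tau']$.

For $i=1,3$ and $j\ge\tau+3$, the coefficients in (9) differ from $A_i^0,B_i^0$ by factors $1+O(e^{-\tau^{3/4}/2})$. By (11), the initial difference between $R_i$ and $\hat R_i$ contributes at most $\exp(C\tau^{3/4}-\alpha_i(j-\tau))$ at time $j$. Hence

$$R_i(j)/\hat R_i(j)=1+o(1/\tau),\qquad i=1,3,\quad j\ge\tau+\tau^{4/5}.$$

It follows that $\Sigma_i(s,j)=\beta_i(j-s)+O(\tau^{5/6})$ for $i=2,4$. By (12),

$$q_2(j)=b+\beta_2(j-\tau)+O(\tau^{5/6}),\qquad q_4(j)=\beta_4(j-\tau)+O(\tau^{5/6}).$$

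In particular $q_2$ does not cause the stopping, and $q_4(j)\ge\tau^{3/4}$ for $j\ge\tau+\tau^{6/7}$.

Consequently $\Sigma_0(s,j)=-\alpha_0(j-s)+O(\tau^{7/8})$, and the error is only $O(\tau^{0.7})$ when $s\ge\tau+\tau^{6/7}+2$. By (12), $q_0(j)>\tau^{3/4}$ for $j\le\tau+a/\alpha_0-C\tau^{7/8}$. Likewise $q_0(j)\le C\tau^{0.7}$ for $j\ge\tau+a/\alpha_0+C\tau^{7/8}$. This locates $\tau'$ and proves all the claims. □

At time $\tau'$ the configuration has the form assumed in the lemma, with the indices rotated by 2. We iterate, starting from $(\tau,a,b)=(T,T,T)$.

Let $(\bar\tau_k,\bar a_k,\bar b_k)$ be the non-random sequence obtained from (13) without errors. By induction, $\bar b_k/\bar a_k\in[0.4,1]$ and $\bar a_{k+1}/\bar a_k\in[1.3,2.1]$. So its three components are comparable and grow geometrically.

The linear map (13) has non-negative coefficients. Hence the true values differ from these by factors between

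$$\exp\Big(\pm C\sum_k\bar\tau_k^{-1/8}\Big)=1+O(T^{-1/8}).$$

In particular one constant $C_0$ serves throughout the induction.

Let $I_k$ be the middle third of $[\bar\tau_k,\bar\tau_{k+1}]$. In the $k$th step, counter $2k$ plays the role of counter 0. So the mass of $x_1$ is at least $1/(2\hat R_1(j))$ for $j\in I_{5k}$, and at most $e^{-T^{3/4}}$ for $j\in I_{5k+3}$.

Choose $\eta>0$ with $\mathrm P(1/(2\hat R_1)\ge\eta)\ge0.9$, and put $h(m)=\min\{1,m(x_1)/\eta\}$. For large $T$ the proposition holds with $J_k$ and $J'_k$ the sets of integers in $I_{5k}-T$ and $I_{5k+3}-T$. □

## B. PROOF OF PROPOSITION 5.2

**Cells and weights.** We construct weights for $L=1$ and multiply them by $L$ afterwards. Begin with the vertices of the circuit. Give weight 0 to its edges, and weight $-1$ to all other edges between these vertices, which we call *free*. Every triangle on these vertices which is not in the circuit has weight at most $-1$.

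Treat the free edges $uu'$ one at a time. Choose $D$ exceeding all weights assigned so far by at least 3. Add six vertices $z_s\in V_s$, $s\in\mathbb Z_6$, and let $z$ be one of the two which form a triangle with $uu'$. Declare the following cells to be helpers:

1. the six triangles $z_sz_{s+1}z_{s+2}$;
2. for each earlier vertex $y$, the two triangles of the form $yz_sz_{s+1}$;
3. the triangle $uu'z$.

Give weight $2D$ to the edges $z_sz_{s+1}$ and weight $-4D$ to the edges $z_{s+2}z_s$. In the two triangles of kind 2 at $y$, give the edges leaving $y$ the weights $1$ and $-1$, with two exceptions:

- at $u'$, the edge $u'z$ gets $D+1$ and the other edge gets $-1$;
- at $u$, the leaving edge of the triangle containing $z$ gets $-D$ and the other gets $1$.

Choose the weights of the edges entering $y$ so that the triangles of kind 2 have weight 0. Then $v(zu)=-D$, and all other entering edges have weight at most $1-2D$.

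All helpers have weight 0. Any other triangle with exactly one new vertex has weight at most $(D-3)+(2-D)=-1$. Any other triangle with two new vertices contains an edge $z_{s+2}z_s$ and has weight at most $1-4D$. The two remaining triangles have weight $-12D$. This proves (ii).

Every new edge, and $uu'$ itself, lies in a helper. The edges $z_{s+2}z_s$ and $uu'$ are private, and so is at least one edge at $y$ of each triangle of kind 2. This proves (i).

**A circulation.** Multiply the weights by $L$. For each helper $x$ choose positive numbers $m_x(\ell)$ on its edges such that

$$m_x(\ell')=m_x(\ell)e^{v(\ell')}\quad\text{whenever }\ell'\text{ follows }\ell .$$

This is possible because $v(x)=0$, and it leaves one positive scale factor free. The net outflow of $m_x$ at a vertex has the sign of the weight of the edge leaving that vertex.

We choose the scales so that $n^*=\sum_xm_x$ is a circulation. The helpers attached to each free edge are treated separately. Fix the scale of $uu'z$. The two triangles of kind 2 at $y$ have outflows of opposite signs at $y$, so positive scales can cancel the total outflow there. What remains is a vector on the six new vertices, with sum 0.

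With a common normalization, the outflow vectors of the triangles of kind 1 are the six cyclic shifts of one vector, and they sum to 0. If a function $\varphi$ is orthogonal to all of them, each $\varphi(z_{s+2})$ is a strict convex combination of $\varphi(z_s)$ and $\varphi(z_{s+1})$. So $\varphi$ is constant. Hence these vectors span all vectors with sum 0. Adding a common constant makes the coefficients positive, so the remainder can be cancelled.

The edges outside the circuit connect all vertices. There is therefore a real circulation $n'$ equal to the nominal values on the circuit. For a large $N$, let $\mathcal N$ be the set of circulations which differ from $Nn^*+n'$ by less than $1/2$ on every edge. These are positive, and within a factor 2 of the nominal values on the circuit.

**Dynamics of the helpers.** If $\ell$ is the edge of the helper $x$ updated at time $t$, put

$$\rho_t(x)=\frac{M_t(x)}{Nm_x(\ell)},\qquad g_t(\ell)=\frac{G_t(\ell)}{Nn^*(\ell)},\qquad\bar\rho_{t-1}(\ell)=\sum_{x'\in\ell}\frac{m_{x'}(\ell)}{n^*(\ell)}\rho_{t-1}(x'),$$

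where the sum runs over helpers. Then

$$\rho_t(x)=\rho_{t-1}(x)\frac{g_t(\ell)}{\bar\rho_{t-1}(\ell)},\qquad\theta_t(\ell)-\theta_{t-1}(\ell)=v(\ell)+\log\frac{g_t(\ell)}{\bar\rho_{t-1}(\ell)}.\tag{14}$$

Select one private edge for each helper, and say that the helper is *reset* when this edge is updated. At that time $\rho_t(x)=g_t(\ell)$. Let $\xi_t$ be the maximum of $g^{\pm1}$ over updates $t-1$ and $t$. Let $H_t\ge1$ be the maximum of $\rho_t(x)^{\pm1}$ over the helpers reset at $t-1$ or $t$. Let $\delta>0$ be the smallest of the ratios $m_x(\ell)/n^*(\ell)$.

Suppose $x$ was reset at time $t-1$. All helpers on its edge $\ell$ at time $t$ were reset at $t-1$ or $t-2$. By convexity, $\bar\rho_{t-1}(\ell)^{\pm1}\le\xi_t(\delta+(1-\delta)H_{t-1})$. Therefore

$$H_t\le\xi_t^3\big(\delta+(1-\delta)H_{t-1}\big).$$

The $\xi_t$ are 1-dependent, and all their moments tend to 1 as $N\to\infty$, uniformly in $\mathcal N$. For large $N$, iteration gives $H_t\le\hat H_t+o(1)$ a.s., where

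$$\hat H_t=\sum_{k\ge0}\delta(1-\delta)^k(\xi_t\cdots\xi_{t-k})^3 .$$

By the Cauchy–Schwarz inequality and dominated convergence, $\mathrm E\hat H_t\to1$ as $N\to\infty$. By the ergodic theorem, the long-run averages of $\log H_t$ and $\log\xi_t$ are then as small as we wish.

A helper reset at time $t-2$ has $\rho_t(x)^{\pm1}\le\xi_tH_{t-1}^2$. So the long-run average of $\max_x|\log\rho_t(x)|$ is small as well. For large $N$, (14) now gives (iii). □
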